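\documentclass[runningheads]{llncs}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{microtype}

\newcommand{\tip}{{\bf T}}
\newcommand{\alc}{\mathcal{ALC}}
\newcommand{\alciq}{\mathcal{ALCIQ}}
\newcommand{\alchiq}{\mathcal{ALCHIQ}}
\newcommand{\alcoiq}{\mathcal{ALCOIQ}}
\newcommand{\shiq}{\mathcal{SHIQ}}
\newcommand{\shoiq}{\mathcal{SHOIQ}}
\newcommand{\TB}{\mathcal{T}}
\newcommand{\AB}{\mathcal{A}}
\newcommand{\DB}{\mathcal{D}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\rf}{\mathit{rank}}
\newcommand{\Viol}{\mathit{Viol}}
\newcommand{\fin}{\mathit{fin}}
\newcommand{\up}{{\uparrow}}
\newcommand{\sub}{\sqsubseteq}
\newcommand{\bigand}{\mathop{\mbox{\Large$\sqcap$}}}

\begin{document}

\title{Deciding the finite model property of $\shiq$ and $\shoiq$ knowledge bases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deciding the finite model property}
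\institute{}
\maketitle

\begin{abstract}
We show that it is decidable whether a given $\shoiq$ knowledge base has the finite model property, that is, whether every satisfiable nominal-free concept, possibly containing new names, has an instance in a finite model. For $\shiq$ the problem is \textsc{ExpTime}-complete, and the property can fail for just two reasons: a counting imbalance, or an infinite chain of simple roles below a transitive one. The proof also yields, for every $\alchiq$ TBox, a completion with Boolean roles that reduces finite to unrestricted satisfiability for all ABoxes. In contrast, finite controllability of conjunctive queries is undecidable for $\alciq$ TBoxes. Finally, for a $\shoiq$ knowledge base admitting at least two elements, a single entailment test decides whether rational closure has a model for every set of nominal-free defaults consistent with it.
\end{abstract}

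\section{Introduction}

Rational closure \cite{LM92} is one of the best studied ways of adding defeasible inclusions to Description Logics (DLs) \cite{CS10,GGOP14,Britz19,Bonatti19}. It is computed by ranking concepts, and it is justified by \emph{canonical} models, in which all consistent combinations of concepts have instances at the same time. In $\alc$, such a model exists for each query and can be taken finite. Giordano, Gliozzi, Olivetti and Pozzato \cite{GGOP14} examined what happens in more expressive logics. In $\shiq$, canonical models still exist, but they may have to be infinite. In $\shoiq$, the logic underlying OWL DL, they may not exist at all.

These are statements about logics, whereas a user has a particular knowledge base. Does \emph{this} knowledge base have the same consequences in finite and in arbitrary models? Can defaults be added to it and closed rationally? The first question matters for classical reasoning as well: intended domains are often finite, while the usual DL algorithms reason over arbitrary models. Consider the following three knowledge bases, where $\mathit{Ancestor}$ is transitive:
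\begin{align*}
K_1&=\{\top\sub\exists\mathit{Mentors}.\top\sqcap(\leq 1\,\mathit{Mentors}^-.\top)\},\\
K_2&=\{\mathit{Parent}\sub\mathit{Ancestor}\},\\
K_3&=\{\mathit{Italian}\sub\exists\mathit{CitizenOf}.\{\mathit{italy}\}\}.
\end{align*}
Each has a model with one element. For each, however, some nominal-free concept has instances only in infinite models. For $K_1$, the concept of mentoring two people is an example. Algorithms for finite satisfiability \cite{Calvanese96,LST05,PH05} can recognize such a concept once it is proposed. They do not certify that there is none, as there are infinitely many candidates.

We prove that this question is decidable, and that the three examples display all the ways in which a $\shoiq$ knowledge base with a finite model can lack the finite model property. Throughout, queries are nominal-free concepts and may use names that do not occur in the knowledge base. New names are natural here, since one purpose of rational closure is to answer queries that mention irrelevant properties.

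For $\shiq$, the finite model property is equivalent to two conditions on the possible neighbourhoods of single elements (Theorem~\ref{th:main}), and deciding it is \textsc{ExpTime}-complete (Theorem~\ref{th:exp}). Checking all queries at once thus has the same complexity as checking one. The construction also determines when the finite models of a TBox can be captured by adding axioms to it (Theorem~\ref{th:closure}). With Boolean combinations of simple roles this is always possible for $\alchiq$; earlier completions of this kind concern Horn logics \cite{Rosati08,ILS14}. The corresponding question about databases and conjunctive queries is undecidable already for $\alciq$ (Theorem~\ref{th:fc}). We then extend the characterization to $\shoiq$ and determine its complexity (Theorems~\ref{th:shoiq} and~\ref{th:dexp}).

The condition that handles nominals also answers the second question. Let $K_\bot$ be obtained from $K$ by replacing all nominals with $\bot$ and dropping the assertions. If $K$ entails $K_\bot$, the rational closure of any nominal-free defaults consistent with $K$ is described exactly by one ranked model. If it does not, and $K$ admits at least two elements, there is a single default consistent with $K$ whose rational closure holds in no model of $K$ (Theorem~\ref{th:rc}). In the first case we also characterize when finite ranked models suffice (Theorem~\ref{th:finrc}).

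\section{Knowledge bases and graph models}\label{sec:graphs}

We use countably many concept names, role names and individual names. Some role names are declared transitive, and infinitely many are not. A \emph{role} is a role name $R$ or its inverse $R^-$, and the inverse of a transitive role is transitive. Concepts are given by
\[
C := A \mid \top \mid \{a\} \mid \neg C \mid C\sqcap C \mid (\geq n\,S.C),
\]
where $S$ is a role and $n\geq1$ is written in binary. We write $\exists S.C$ for $(\geq1\,S.C)$ and use the abbreviations $\bot,\sqcup,\forall,\leq n$ and $=n$. The \emph{depth} of a concept is its nesting depth of number restrictions.

A $\shoiq$ knowledge base $K$ consists of a TBox, a finite set of concept inclusions and role inclusions, and an ABox, a finite set of assertions $C(a)$ and $S(a,b)$. It is a $\shiq$ knowledge base if no nominal $\{a\}$ occurs in it. Let $\sub^*$ be the least preorder on roles that contains the role inclusions and is preserved by taking inverses. A role $S$ is \emph{simple} if there is no transitive $R\sub^*S$. Restrictions with $n\geq2$ require a simple role. The semantics is the standard one \cite{HST00}, without the unique name assumption. Role inclusions and transitivity requirements are together called \emph{role axioms}.

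\begin{definition}[Finite model property]
A \emph{query concept} for $K$ is a nominal-free concept, over any names, in which restrictions with $n\geq2$ use roles that are simple in $K$. We say that $K$ has the \emph{finite model property} (FMP) if every query concept with an instance in a model of $K$ has an instance in a finite model of $K$.
\end{definition}

\noindent Equivalently, $K$ entails the same inclusions between query concepts over finite and over arbitrary models.

We rely on the following complexity results. Satisfiability of $\shiq$ knowledge bases is in \textsc{ExpTime}, and it is \textsc{ExpTime}-hard for $\alc$ TBoxes \cite{Tobies01}. Satisfiability and finite satisfiability of $\shoiq$ knowledge bases are in \textsc{NExpTime}, even with Boolean combinations of simple roles. Indeed, the usual elimination of transitivity \cite{Tobies01} does not change the domain, and it leads into two-variable logic with counting, where both problems are in \textsc{NExpTime} \cite{PH05}. Both are \textsc{NExpTime}-hard for $\alcoiq$ TBoxes, by the torus tiling reduction of \cite{Tobies00}.

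Until the end of Section~\ref{sec:finite}, $\TB$ is a $\shiq$ TBox and all concepts are nominal-free. Let $\RR$ be a finite set of roles that is closed under inverses and contains those of $\TB$. Unless stated otherwise, it is the least such set. We will cut and reconnect models, and this is easier if parallel edges are allowed.

For $L\subseteq\RR$, let $\up L$ be its upward closure under $\sub^*$. There are two kinds of \emph{labels}:
\begin{itemize}
\item a \emph{simple label} is a set $\up L$, where $L$ is a nonempty set of simple roles that is upward closed among simple roles and connected under $\sub^*$-comparability;
\item a \emph{free label} is a set $\up S=\up\{S\}$, where $S$ is not simple.
\end{itemize}
The simple roles in a simple label $\up L$ are those of $L$. A free label contains no simple role. If $\ell$ is a label, then $\ell^-=\{S^-\mid S\in\ell\}$ is a label of the same kind.

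\begin{definition}[Graph model]
A \emph{graph} $G$ has a nonempty set of vertices, each carrying a set of concept names, and a set of arcs, each with a source, a target and a label. An involution $\alpha\mapsto\bar\alpha$ on arcs, possibly with fixed points, exchanges source and target and inverts the label.

An \emph{$S$-step} is an arc whose label contains $S$, or a nonempty walk all of whose labels contain the same transitive role $R\sub^*S$. A vertex $x$ satisfies $(\geq n\,S.C)$ if at least $n$ $S$-steps lead from $x$ to vertices satisfying $C$. Names and Boolean operators are read as usual. $G$ is a \emph{graph model} of $\TB$ if it satisfies the concept inclusions of $\TB$.
\end{definition}

\noindent Arcs are called simple or free according to their labels. A graph is finite if it has finitely many vertices and arcs.

An interpretation $I$ satisfying the role axioms gives a graph $G(I)$ on its domain. From $x$ to $y$ there is one arc labelled $\up L$ for each connected component $L$ of the set of simple roles holding of $(x,y)$. There is also one arc for each free label $\up S$ with $(x,y)\in S^I$. For simple $S$, the $S$-steps from $x$ correspond bijectively to its $S$-successors. For every $S$, there is an $S$-step from $x$ to $y$ iff $(x,y)\in S^I$. Hence concepts over $\RR$ have the same extension in $I$ and in $G(I)$. To go back from graphs to interpretations, we use a covering defined by voltages \cite{Gross74}.

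\begin{proposition}\label{prop:cover}
Let $G$ be a graph with vertex set $V$. Let $F$ be a set of arcs, closed under reversal, such that distinct arcs of $F$ with the same source and target share no simple role. There are an abelian group $\Gamma$, finite if $G$ is finite, and an interpretation $I$ on $V\times\Gamma$ satisfying the role axioms, such that:
\begin{enumerate}
\item $(x,g)$ satisfies the same concepts over $\RR$ in $I$ as $x$ does in $G$;
\item if an arc of $F$ from $x$ to $y$ has $S$ in its label, then $((x,0),(y,0))\in S^I$, and for simple $S$ the converse holds.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Gamma$ be the direct sum of copies of $\mathbb{Z}_4$, one for each set $\{\alpha,\bar\alpha\}$ outside $F$. In that copy put $\nu(\alpha)=1$ and $\nu(\bar\alpha)=-1$, or $\nu(\alpha)=2$ if $\alpha=\bar\alpha$. Put $\nu=0$ on $F$. For every $g$, lift each arc $\alpha$ from $x$ to $y$ to an arc from $(x,g)$ to $(y,g+\nu(\alpha))$. Copy concept names from $G$, and let $S^I$ consist of the pairs joined by a lifted $S$-step.

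The reverse of an $S$-step is an $S^-$-step. Role inclusions hold because labels are upward closed. For the same reason, the steps of a transitive role $R$ are exactly the nonempty walks with $R$ in all labels, so $R^I$ is transitive.

The steps from $(x,g)$ correspond bijectively to those from $x$. If $S$ is simple, two distinct $S$-steps from $x$ lift to arcs with distinct targets: by hypothesis if both lie in $F$, and because their values under $\nu$ differ otherwise. Point 1 follows by induction on concepts. Point 2 holds since $\nu$ vanishes exactly on $F$. \qed
\end{proof}

\section{Two obstacles to finite models in $\shiq$}\label{sec:obstacles}

Let $\cl$ be a finite set of concepts over $\RR$ that contains those of $\TB$, is closed under subconcepts, and contains $\exists R.C$ whenever it contains $\exists S.C$ and $R\sub^*S$ is transitive. Again we take the least such set unless stated otherwise. Let $N\geq1$ bound the numbers in $\cl$.

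The \emph{type} of a vertex is the set of concepts of $\cl$ that it satisfies. The type of an arc is $e=(t,\ell,t')$, where $\ell$ is its label and $t,t'$ are the types of its source and target. We put $\bar e=(t',\ell^-,t)$. \emph{From now on, ``type'' and ``arc type'' refer only to those occurring in some graph model of $\TB$.} We write $\hat t$ for the conjunction of the concepts in $t$ and the negations of those in $\cl\setminus t$.

For $F=\emptyset$, the lifted graph of Proposition~\ref{prop:cover} has no parallel arcs. Hence every type and every arc type occurs in $G(I)$ for some model $I$ of $\TB$. For non-simple $S$, the triple $(t,\up S,t')$ is an arc type iff $\hat t\sqcap\exists S.\hat{t'}$ is satisfiable with respect to $\TB$.

\begin{definition}[Star]
A \emph{star} consists of a type $t$ and a finite multiset $\sigma$ of arc types with source $t$ such that, for all $(\geq n\,S.C)\in\cl$,
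\begin{equation}\label{eq:star}
(\geq n\,S.C)\in t\quad\mbox{iff}\quad
\sum_{\ell\ni S,\ t'\ni C}\sigma(t,\ell,t')\ \geq\ n .
\end{equation}
\end{definition}

\noindent We usually denote a star by $\sigma$ alone. The arcs leaving a vertex of $G(I)$ satisfy (\ref{eq:star}), although there may be infinitely many of them. Lowering all multiplicities above $N+1$ to $N+1$ gives a star, the \emph{truncated star} of the vertex. So every arc type occurs in a star. Adding a free arc type with source $t$ to a star of type $t$ gives another star, since every existential restriction witnessed by that arc already belongs to $t$.

\begin{proposition}\label{prop:truth}
Assign a type $t(x)$ to each vertex $x$ of a graph, in agreement with its concept names. Suppose that $(t(x),\ell,t(y))$ is an arc type for each arc labelled $\ell$ from $x$ to $y$, and that the arcs leaving each vertex satisfy (\ref{eq:star}). Then each $x$ has type $t(x)$, and the graph is a model of $\TB$.
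\end{proposition}
\begin{proof}
We use induction on the concepts of $\cl$. In view of (\ref{eq:star}), the only case needing an argument is that of $\exists S.C$ witnessed by a walk $x_0,\dots,x_m$ whose labels contain a transitive $R\sub^*S$. By induction $C\in t(x_m)$, so $\exists R.C\in t(x_{m-1})$. Each arc type on the walk occurs in a graph model, and there $\exists R.C$ passes from target to source. Thus $\exists R.C\in t(x_0)$. Since $t(x_0)$ occurs in a model, $\exists S.C\in t(x_0)$. Finally, all types respect the inclusions of $\TB$. \qed
\end{proof}

This allows us to assemble models from stars. Think of a vertex with star $\sigma$ as having $\sigma(e)$ \emph{ends} of type $e$. Joining an end of type $e$ to an end of type $\bar e$ creates an arc and its reverse. If $e=\bar e$, an end may be joined to itself. Once all ends are joined, we have a graph model. We can always join an end of type $e$ to a new vertex whose star contains $\bar e$. By repeating this, every star becomes the star of the root of a tree-shaped model. For a finite model, the numbers of ends have to match.

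\begin{definition}[Balanced star]
The \emph{imbalance} of a star is $\partial\sigma=\sum_e\sigma(e)\,(e-\bar e)$, an element of the free abelian group on the arc types. A finite multiset of stars is \emph{closed} if its imbalances add up to $0$. A star is \emph{balanced} if it belongs to a closed multiset. We denote by $H$ the set of finite sums of imbalances of balanced stars.
\end{definition}

\noindent If $I$ is a finite model of $\TB$, the stars of the vertices of $G(I)$ form a closed multiset, because reversal is a bijection between the arcs of type $e$ and those of type $\bar e$.

\begin{proposition}\label{prop:balanced}
\begin{enumerate}
\item $H$ is a group, and a star $\sigma$ is balanced iff $\partial\sigma\in H$.
\item If $e=(t,\ell,t')$ is a free arc type and $t,t'$ are types of balanced stars, then $e-\bar e\in H$.
\item A star is balanced iff its truncation is balanced.
\end{enumerate}
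\end{proposition}
\begin{proof}
1. All members of a closed multiset are balanced, so $\sigma$ is balanced iff $-\partial\sigma\in H$. Both claims follow.

2. Take closed multisets containing a star $\sigma$ of type $t$ and a star $\sigma'$ of type $t'$, respectively. In their sum, replace these two stars by $\sigma+e$ and $\sigma'+\bar e$. The result is closed, so $e-\bar e=\partial(\sigma+e)-\partial\sigma\in H$.

3. Let $\sigma$ be balanced and $\sigma(e)\geq N+1$. Both $\sigma+e$ and $\sigma-e$ are stars. Double a closed multiset containing $\sigma$, and replace two copies of $\sigma$ by these stars. This shows that both are balanced. Hence a multiplicity can be changed freely in the range from $N+1$ upwards. \qed
\end{proof}

\begin{example}
In $K_1$, give weight $1$ to arcs labelled $\{\mathit{Mentors}\}$ and weight $-1$ to their reverses. Every star has nonnegative weight, and a closed multiset has weight $0$. So no star with two $\mathit{Mentors}$ arcs is balanced. The only type, however, occurs in a finite model. Testing the Boolean combinations of concepts of the TBox would therefore miss the problem.
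\end{example}

\begin{proposition}\label{prop:nec1}
If $\TB$ has the FMP, every star is balanced.
\end{proposition}
\begin{proof}
Let $\sigma$ be a star of type $t$. List its simple arc types, with multiplicities, as $(t,\ell_i,t_i)$ for $1\leq i\leq m$. Take new names $A_i$, and put $B_i=\hat t_i\sqcap A_i\sqcap\bigand_{j\neq i}\neg A_j$ and
\[
Q_\sigma=\hat t\ \sqcap\bigand_{S\in\RR\ \mathrm{simple}}\Big(\forall S.\bigsqcup_{i:\,S\in\ell_i}B_i\ \sqcap\bigand_{i:\,S\in\ell_i}(=1\,S.B_i)\Big).
\]
The root of a tree-shaped model with star $\sigma$ satisfies $Q_\sigma$, once its children are suitably marked. By Proposition~\ref{prop:cover} and the FMP, $Q_\sigma$ has an instance $x$ in a finite model $I$.

Consider $G(I)$. For each simple $S\in\ell_i$, exactly one arc from $x$ has $S$ in its label and its target in $B_i$. Comparable roles give the same arc. By connectedness, all simple roles of $\ell_i$ give the same arc $\alpha_i$. Conversely, a simple arc from $x$ has its target in exactly one $B_i$, and every simple role of its label then belongs to $\ell_i$. So the simple arcs from $x$ are $\alpha_1,\dots,\alpha_m$, and $\alpha_i$ has type $(t,\ell_i,t_i)$.

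The star $\sigma'$ of $x$ is balanced and differs from $\sigma$ only in free arc types. By the FMP, every type is the type of a balanced star. Proposition~\ref{prop:balanced} gives $\partial\sigma-\partial\sigma'\in H$, and so $\sigma$ is balanced. \qed
\end{proof}

The second obstacle generalizes the infinity axiom of \cite{HST00}, which applies to $K_2$.

\begin{definition}[Chain]
Let $\Sigma$ be a set of stars. A \emph{chain in $\Sigma$} is a sequence $e_0,e_1,\dots$ of simple arc types whose labels contain a common transitive role, such that for any two consecutive members some star of $\Sigma$ contains the multiset $\bar e_i+e_{i+1}$. If $\Sigma$ is not mentioned, it is the set of all stars.
\end{definition}

\noindent A chain that repeats an arc type yields an infinite periodic chain. So either there is such a chain in $\Sigma$, or the length of chains in $\Sigma$ is bounded by the number of arc types.

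\begin{proposition}\label{prop:nec2}
If there is an infinite chain, $\TB$ does not have the FMP.
\end{proposition}
\begin{proof}
Take a chain with common transitive role $R$ and period $p\geq3$, passing to a multiple of the period if necessary. Choose a simple $S_j\sub^*R$ in the label of $e_j$ and new names $P_j$, with indices modulo $p$. Put
\begin{align*}
D&=\bigand_{j}\big(\neg P_j\sqcup\exists S_j.(P_{j+1}\sqcap(\leq1\,S_j^-.P_j))\big),\\
Q_\infty&=P_0\sqcap\neg\exists S_{p-1}^-.P_{p-1}\sqcap D\sqcap\forall R.D .
\end{align*}
Call a sequence of distinct elements $x_0,x_1,\dots$ of an interpretation a \emph{ray} if $x_{i+1}$ is an $S_i$-successor of $x_i$ and simple roles of $\RR$ hold only between consecutive members. Given an infinite ray, interpret $P_j$ as $\{x_i\mid i\equiv j \bmod p\}$. Since $p\geq3$, the element $x_0$ satisfies $Q_\infty$. A model of $\TB$ with an infinite ray is obtained by joining the stars of the chain into a path, completing the path to a tree, and applying Proposition~\ref{prop:cover} with all arcs in $F$.

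Now let $x$ satisfy $Q_\infty$ in any model of $\TB$. Let $Y_j$ be the set of instances of $P_j$ among $x$ and its $R$-successors. The concept $D$ provides injections $Y_0\to Y_1\to\dots\to Y_{p-1}\to Y_0$, and the last one misses $x$. Thus $Y_0$ is infinite. \qed
\end{proof}

\section{Finite models from balanced stars}\label{sec:finite}

We now show that there is no further obstacle. The difficulty is that stars record only the concepts of $\TB$, while a query can be arbitrarily deep and can inspect infinitely many elements through transitive roles. A bound on chains splits the inspected part into finite pieces connected by free arcs. Balance allows us to close each piece. Since free arcs are never counted, all but finitely many pieces can then be discarded.

\begin{proposition}\label{prop:finite}
Suppose that there is no infinite chain in the set of balanced stars. Let $\AB$ be an ABox whose concepts are query concepts. If $\TB\cup\AB$ has a model $I$ in which all truncated stars are balanced, then it has a finite model.
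\end{proposition}
\begin{proof}
We may assume $\AB\neq\emptyset$. Let $d$ bound the depth of its concepts, and let $h\geq1$ bound the length of chains in the set of balanced stars. Extend $\RR,\cl,N$ to $\RR^+,\cl^+,N^+$ so as to cover $\AB$, and call the resulting types and arc types \emph{extended}. A role outside $\RR$ is comparable only with itself. So each label is either \emph{old}, that is, a label over $\RR$, or consists of one new role. Stars and $H$ continue to refer to $\cl$ and to old arcs.

\smallskip\noindent\emph{Unravelling.}
Form $G(I)$ over $\RR^+$. Let $V_0$ be the set of elements named in $\AB$, and let $F$ be the finite set of arcs between them. We build a graph $G_1$ by attaching trees to $(V_0,F)$. Every vertex is a copy of an element of $I$. When a vertex is processed, some arcs leaving its original are already represented: those of $F$ for a vertex of $V_0$, and the arc back to the parent otherwise. Extend these to a finite set of arcs leaving the original that contains, for each extended arc type, either all arcs of that type or at least $N^++1$ of them. For each added arc, create a child that copies its target.

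By Proposition~\ref{prop:truth}, each vertex has the extended type of its original. In particular, the concept assertions of $\AB$ hold in $G_1$. The old arcs at a vertex form a star with the same truncation as the original, and this star is balanced by Proposition~\ref{prop:balanced}(3).

\smallskip\noindent\emph{The visible part.}
Call a walk \emph{short} if it starts in $V_0$ and is a concatenation of at most $d$ steps, for any roles. Prefixes of short walks are short. An arc is \emph{visible} if it belongs to $F$, or if it or its reverse lies on a short walk. Let $X$ be the set of vertices reached by short walks. A \emph{piece} is a connected component of $X$ under visible simple arcs. We claim that pieces are finite.

Let $y\in X$, and let $\alpha_1,\dots,\alpha_m$ be the tree path from $V_0$ down to $y$. A short walk to $y$ traverses all these arcs, and their first traversals occur in this order. Group the arcs according to the step that contains their first traversal. This divides the path into at most $d$ segments. Each segment is a single arc or has a common transitive role in its labels. In a segment of the second kind, simple arcs are old. The types of consecutive simple arcs there form a chain in the set of balanced stars, because $\bar\alpha_i$ and $\alpha_{i+1}$ are distinct arcs at one vertex. Therefore a downward path of simple arcs in $X$ has length at most $dh$. Since $V_0$ is finite and $G_1$ has finite degree, the claim follows.

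\smallskip\noindent\emph{Closing the pieces.}
Keep only $X$ and the visible arcs. Each invisible old arc leaving a vertex of $X$ leaves behind an open end of the same type. Fix a piece $Y$, and let $\delta$ be the sum of $e-\bar e$ over its open ends. Thus $\delta$ is the total imbalance of the stars of $Y$, minus the contributions of the visible old arcs with source in $Y$. The simple ones among these arcs are closed under reversal, and contribute $0$. Each free one contributes an element of $H$, by Proposition~\ref{prop:balanced}(2). Hence $-\delta\in H$.

Add finitely many new vertices whose stars have total imbalance $-\delta$. Among their ends and the open ends of $Y$, each type $e$ is as frequent as $\bar e$, so all these ends can be joined. Doing this separately for every piece gives a graph $G_2$. The vertices of $X$ keep their concept names, and new vertices receive those of their types. By Proposition~\ref{prop:truth}, applied to the old arcs, $G_2$ is a model of $\TB$. Its connected components under simple arcs are finite.

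An arc of $G_2$ with source in $X$ is either visible, or replaces an invisible arc of $G_1$ with the same source and label. Suppose that a short walk of $G_2$ used a replacement. Cut the walk after the first one, and restore the arc it replaced. This gives a short walk of $G_1$ through an invisible arc, which is impossible. So $G_1$ and $G_2$ have the same short walks. By induction on concepts, a vertex reached from $V_0$ in $k\leq d$ steps satisfies the same concepts of depth at most $d-k$ in both graphs. The concept assertions of $\AB$ therefore hold in $G_2$.

\smallskip\noindent\emph{Discarding components.}
Choose finitely many components of $G_2$ under simple arcs that together contain $V_0$ and a vertex of each extended type occurring in $G_2$. Let $G_3$ consist of their vertices, their simple arcs, the arcs of $F$, and the following free arcs. For non-simple $S$, there is an arc labelled $\up S$ from $x$ to $y$ whenever $G_2$ has an $S$-step from a vertex with the extended type of $x$ to a vertex with the extended type of $y$.

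Assign to each vertex its extended type in $G_2$. Every arc then has an extended arc type, by the description of free arc types in Section~\ref{sec:obstacles}. Condition (\ref{eq:star}) holds for simple roles because all simple arcs have been kept. It holds for non-simple roles because every existential restriction in a type has received a witnessing arc, and an arc type witnesses only restrictions in its source type. By Proposition~\ref{prop:truth}, the finite graph $G_3$ satisfies $\TB$ and the concept assertions of $\AB$.

Finally, $F$ satisfies the hypothesis of Proposition~\ref{prop:cover}, since it comes from $G(I)$. That proposition gives a finite model of $\TB\cup\AB$, in which $a$ denotes $(a^I,0)$. \qed
\end{proof}

\noindent We can now state the characterization.

\begin{theorem}[Finite model property in $\shiq$]\label{th:main}
For a $\shiq$ TBox $\TB$, the following conditions are equivalent:
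\begin{enumerate}
\item $\TB$ has the FMP;
\item every star is balanced and there is no infinite chain;
\item for every ABox $\AB$ whose concepts are query concepts, if $\TB\cup\AB$ has a model then it has a finite model.
\end{enumerate}
\end{theorem}
\begin{proof}
Propositions~\ref{prop:nec1} and~\ref{prop:nec2} lead from 1 to 2, and Proposition~\ref{prop:finite} from 2 to 3. To obtain 1 from 3, take $\AB=\{C(a)\}$. \qed
\end{proof}

There may be infinitely many stars, and doubly exponentially many truncated ones. We avoid enumerating them by representing them as runs of automata.

\begin{theorem}[Complexity in $\shiq$]\label{th:exp}
Deciding whether a $\shiq$ knowledge base has the FMP is \textsc{ExpTime}-complete.
\end{theorem}
\begin{proof}
An unsatisfiable knowledge base has the FMP. A satisfiable one has it iff its TBox $\TB$ does: use disjoint unions in one direction and Theorem~\ref{th:main}(3) in the other. So it suffices to test condition 2 of that theorem.

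There are exponentially many candidates for types and arc types. Each is checked by testing a concept of polynomial size for satisfiability. For types and free arc types these concepts were given above. For $(t,\ell,t')$ with $\ell$ simple, we use a new name $A$ and the concept
\[
\hat t\ \sqcap\bigand_{S\in\ell\ \mathrm{simple}}\big((=1\,S.A)\sqcap\exists S.(A\sqcap\hat{t'})\big)\ \sqcap\bigand_{S\in\RR\setminus\ell\ \mathrm{simple}}\neg\exists S.A ,
\]
which is correct by the argument in Proposition~\ref{prop:nec1}.

For each type $t$, build a deterministic automaton that reads arc types with source $t$. A state holds, for every $(\geq n\,S.C)\in\cl$, the current value of the sum in (\ref{eq:star}), capped at $n$. All counters start at $0$. A state is final if the counters that have reached their caps are exactly those of the restrictions in $t$. The automaton has exponential size. It accepts a word iff the multiset of its letters is a star of type $t$. Delete all states that lie on no accepting run. Then a star contains $\bar e+e'$ iff the word $\bar e\,e'$ can be read from the initial state. So the existence of an infinite chain is a cycle test, one for each transitive role, in a graph of exponential size.

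To test balance, add an unlabelled \emph{return} transition from every final state to the initial state. Each automaton becomes strongly connected. Introduce a variable for each transition of each automaton, and require that:
\begin{itemize}
\item at each state, the incoming and outgoing variables have the same sum;
\item for each $e$, the variables of the transitions reading $e$ have the same sum as those of the transitions reading $\bar e$.
\end{itemize}
We claim that all stars are balanced iff this homogeneous system has a rational solution with all values at least $1$. The latter is a linear program of exponential size.

Call an accepting run followed by a return a \emph{round}. Suppose that all stars are balanced. Every transition lies on a round. Extend the star of this round to a closed multiset, and choose rounds for the other members. Counting how often these rounds use each transition gives a nonnegative integer solution that is positive on the given transition. The sum of these solutions is as required.

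Conversely, take a positive solution and a round for a star $\sigma$. Scale the solution to an integer one that exceeds the counts of this round on every transition, and subtract those counts. In each automaton we are left with a positive circulation, hence with an Euler tour. Cutting the tours at the returns gives rounds. Their stars, together with $\sigma$, form a closed multiset.

For hardness, let $\TB_0$ be an $\alc$ TBox. Let $f$ be a new non-transitive role name, and put
\[
\mathit{Inf}=(\geq2\,f.\top)\sqcap(\leq1\,f^-.\top).
\]
The inclusion $\top\sub\mathit{Inf}$ can be satisfied on every infinite domain and on no finite one. A satisfiable $\TB_0$ has infinite models, by disjoint unions. So $\TB_0\cup\{\top\sub\mathit{Inf}\}$ has the FMP iff $\TB_0$ is unsatisfiable. \qed
\end{proof}

When the FMP fails, one may try to recover the finite consequences by adding axioms. The first obstacle can be removed in this way. A chain that survives its removal cannot.

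The \emph{profile} of an element consists of its type and the multiplicities of the simple arc types in its truncated star. There are finitely many profiles. Each is defined by a concept, if number restrictions may use intersections and differences of simple roles. Indeed, there is an arc labelled $\up L$ from $x$ to $y$ iff $(x,y)$ belongs to all roles of $L$, and to no role outside $L$ that lies below a role of $L$. Let $\TB^{\fin}$ extend $\TB$ by the inclusion stating that every element has a profile that occurs in some finite model of $\TB$. This TBox is computable by finite satisfiability tests.

\begin{theorem}[Finite closure]\label{th:closure}
Let $\TB$ be a $\shiq$ TBox.
\begin{enumerate}
\item Suppose that there is no infinite chain in the set of balanced stars, as is the case for every $\alchiq$ TBox. Then, for every ABox $\AB$ whose concepts are query concepts, $\TB\cup\AB$ has a finite model iff $\TB^{\fin}\cup\AB$ has a model.
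\item Otherwise, some query concept has no instance in a finite model of $\TB$, but is satisfiable together with all first-order sentences over the names of $\TB$ that hold in its finite models.
\end{enumerate}
\end{theorem}
\begin{proof}
1. Finite models of $\TB$ satisfy $\TB^{\fin}$. Conversely, in a model of $\TB^{\fin}$, each truncated star differs from a truncated star of a finite model only in free arc types. The source and target types of these arc types occur in finite models. The star is therefore balanced by Proposition~\ref{prop:balanced}, and Proposition~\ref{prop:finite} applies.

2. Take a periodic chain in the set of balanced stars, and its concept $Q_\infty$ from Proposition~\ref{prop:nec2}. The first $n$ stars along the chain belong to a common closed multiset. Join them into a path, and join the remaining ends of the multiset arbitrarily. Proposition~\ref{prop:cover}, with the arcs of the path and their reverses in $F$, gives a finite model with a ray of $n$ elements. By compactness, the sentences in question have a model with an infinite ray. That model can be expanded to satisfy $Q_\infty$. \qed
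\end{proof}

Database theory uses a different notion of agreement between finite and arbitrary models. A TBox $\TB$ is \emph{finitely controllable} if, for every ABox $\AB$ that uses only concept names and role names, $\TB\cup\AB$ entails the same Boolean conjunctive queries over finite and over arbitrary models. Theorem~\ref{th:exp} has no analogue for this notion.

\begin{theorem}\label{th:fc}
It is undecidable whether an $\alciq$ TBox is finitely controllable.
\end{theorem}
\noindent Appendix~\ref{app:fc} contains the reduction.

\section{Extending the characterization to $\shoiq$}\label{sec:shoiq}

Let $K$ be a $\shoiq$ knowledge base with $k$ individual names, whose concepts have depth at most $d$. An element is \emph{named} if one of these names denotes it.

\begin{definition}[Erasure of nominals]
$C_\bot$ is the result of replacing each nominal in $C$ by $\bot$. The $\shiq$ TBox $K_\bot$ consists of the role inclusions of $K$ and the inclusions $C_\bot\sub D_\bot$ for $C\sub D$ in $K$. We call $K$ \emph{erasable} if every model of $K$ satisfies $K_\bot$.
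\end{definition}

\noindent Let $\Viol$ be the disjunction of the concepts $C_\bot\sqcap\neg D_\bot$ for $C\sub D$ in $K$. It is a query concept, and $K$ is erasable iff $\Viol$ is unsatisfiable with respect to $K$. Every $\shiq$ knowledge base is erasable. The knowledge base $K_3$ is not, since it does not entail $\mathit{Italian}\sub\bot$.

A finite set of roles closed under inverses defines a distance on each interpretation. For such a set, let $\Box C=C\sqcap\bigand_S\forall S.C$. Thus $\Box^mC$ states that $C$ holds at all elements within distance $m$.

\begin{proposition}\label{prop:local}
Let $I$ be a model of $K$.
\begin{enumerate}
\item Every instance of $\Viol$ in $I$ is within distance $d$ of a named element, along the roles of $K$ and their inverses.
\item The disjoint union of $I$ with any family of models of $K_\bot$ is a model of $K$, when individual names are interpreted in $I$.
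\end{enumerate}
\end{proposition}
\begin{proof}
By induction on concepts, if $C$ has depth at most $m$ and no named element is within distance $m$ of $x$, then $x$ satisfies $C$ iff it satisfies $C_\bot$. This gives point 1. It also shows that the added elements in point 2 respect the inclusions of $K$. The elements of $I$ satisfy the same concepts as before, and role axioms are preserved by disjoint unions. \qed
\end{proof}

A query cannot mention nominals. Through $\Viol$, however, it can force every element it reaches to stay close to one. This gives a variant of the spy-point technique \cite{BS95}.

\begin{proposition}\label{prop:spy}
If $\Viol$ has an instance in an infinite model of $K$, then $K$ does not have the FMP.
\end{proposition}
\begin{proof}
Let $v$ and $f$ be new non-transitive role names. Measure distances along these, the roles of $K$, and all their inverses. Put $m=k(2d+3)$ and
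\[
Q=\Box^m(\exists v.\Viol\sqcap\mathit{Inf}).
\]
The given model can be expanded to satisfy $Q$: let $v$ be the total relation, and choose $f$ so that $\mathit{Inf}$ holds everywhere.

Let $x$ satisfy $Q$ in any model of $K$. Every element within distance $m$ of $x$ is within distance $d+1$ of a named element. Suppose that some element has distance exactly $m$ from $x$. A shortest path to it contains $k+1$ elements at pairwise distances at least $2d+3$. They yield $k+1$ distinct named elements, a contradiction. So the whole connected component of $x$ lies within distance $m$ and satisfies $\mathit{Inf}$. It is therefore infinite. \qed
\end{proof}

\begin{theorem}[Finite model property in $\shoiq$]\label{th:shoiq}
A satisfiable $\shoiq$ knowledge base $K$ has the FMP iff:
\begin{itemize}
\item[(a)] $K$ has a finite model;
\item[(b)] every infinite model of $K$ satisfies $K_\bot$; and
\item[(c)] the $\shiq$ TBox $K_\bot$ has the FMP.
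\end{itemize}
If $K$ has the FMP and an infinite model, then $K$ is erasable.
\end{theorem}
\begin{proof}
\emph{(If part)} Let a query concept have an instance in an infinite model of $K$. By (b) and (c), it has one in a finite model of $K_\bot$. By (a) and Proposition~\ref{prop:local}, it has one in a finite model of $K$.

\emph{(Only if part)} Condition (a) is the FMP for the concept $\top$, and (b) follows from Proposition~\ref{prop:spy}. If $K_\bot$ is unsatisfiable, (c) is trivial, and by (b) $K$ has no infinite model. Otherwise, add infinitely many copies of a model of $K_\bot$ to any model $I$ of $K$. By (b) the result satisfies $K_\bot$, and hence so does $I$. Thus $K$ is erasable. A query concept satisfiable with respect to $K_\bot$ is satisfiable with respect to $K$, by Proposition~\ref{prop:local}. So it has an instance in a finite model of $K$, which is a model of $K_\bot$. \qed
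\end{proof}

Let \textsc{DExp} be the class of intersections of a language in \textsc{NExpTime} with a language in co\textsc{NExpTime}.

\begin{theorem}[Complexity in $\shoiq$]\label{th:dexp}
It is decidable whether a $\shoiq$ knowledge base has the FMP. Deciding whether it is satisfiable and has the FMP is \textsc{DExp}-complete. Deciding whether it is erasable is co\textsc{NExpTime}-complete.
\end{theorem}
\begin{proof}
Condition (a) is in \textsc{NExpTime} and implies satisfiability. Condition (b) states that $K\cup\{\top\sub\mathit{Inf},\Viol(b)\}$ is unsatisfiable, for a new individual name $b$. Condition (c) is in \textsc{ExpTime} by Theorem~\ref{th:exp}. Erasability is the unsatisfiability of $K\cup\{\Viol(b)\}$. The lower bounds are proved in Appendix~\ref{app:hard}. \qed
\end{proof}

\section{Canonical models and rational closure}\label{sec:rc}

We recall the construction of \cite{GGOP14}, applied to a $\shoiq$ knowledge base $K$ and a finite set $\DB$ of \emph{defaults}. A default is an inclusion $\tip(C)\sub D$ between query concepts, and $C$ is its \emph{antecedent}. We do not allow $\tip$ in assertions. A \emph{ranked model} is an interpretation with an ordinal rank $\kappa(x)$ for each element. The instances of $\tip(C)$ are the instances of $C$ of least rank. We write $\kappa(C)$ for this rank, and put $\kappa(C)=\infty$ if $C$ is empty.

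A concept $C$ is \emph{exceptional} for $E\subseteq\DB$ if all ranked models of $K\cup E$ satisfy $\tip(\top)\sub\neg C$. Let $E_0=\DB$, and let $E_{i+1}$ consist of the defaults of $E_i$ whose antecedents are exceptional for $E_i$. The sequence stabilizes at a set $E_\infty$. The number $\rf(C)$ is the least $i$ such that $C$ is not exceptional for $E_i$, or $\infty$ if there is none. The \emph{rational closure} contains the default $\tip(C)\sub D$ iff $\rf(C)<\rf(C\sqcap\neg D)$ or $\rf(C)=\infty$. Truth in a ranked model is given by the same condition, with $\kappa$ in place of $\rf$.

Let $\hat E_i$ be the conjunction of the concepts $\neg C\sqcup D$ for $\tip(C)\sub D$ in $E_i$. Let $K^*$ extend $K$ by $C\sub\bot$ for every antecedent $C$ in $E_\infty$. The next proposition is the usual ranking argument \cite{LM92,GGOP14,Britz19}, in a form that does not assume closure under disjoint unions.

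\begin{proposition}\label{prop:rank}
\begin{enumerate}
\item Every ranked model of $K\cup E_i$ satisfies $K^*$. If $\rf(C)=i<\infty$, then $C\sqcap\hat E_i$ is satisfiable with respect to $K^*$.
\item Let $\mathcal{S}$ be a set of query concepts containing all antecedents of $\DB$. Let $I$ be a model of $K^*$ with an instance of $C\sqcap\hat E_{\rf(C)}$ for each $C\in\mathcal{S}$ of finite rank. Define $\kappa(x)$ as the least $i$ such that $x$ satisfies $\hat E_i$. Then $(I,\kappa)$ satisfies $K\cup\DB$. Moreover, $\kappa(C)\geq\rf(C)$ for all query concepts $C$, with equality on $\mathcal{S}$.
\end{enumerate}
\end{proposition}
\begin{proof}
1. Suppose that a ranked model of $K\cup E_\infty$ has an instance of an antecedent of $E_\infty$, and choose such an instance $x$ of least rank. Merge all ranks up to $\kappa(x)$ into one. The typical instances of these antecedents do not change, and $x$ now belongs to $\tip(\top)$. This contradicts their exceptionality for $E_\infty$. For the second claim, take a ranked model of $K\cup E_i$ with an instance of $C$ in $\tip(\top)$. That instance satisfies $\hat E_i$.

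2. The function $\kappa$ is defined everywhere since $I$ satisfies $K^*$, and $\kappa(C)\leq\rf(C)$ on $\mathcal{S}$ by hypothesis. Let $M_i$ be $I$ with the ranks $\max(\kappa(x),i)$. We show that $M_i$ satisfies $E_i$. Let $\tip(C)\sub D$ belong to $E_i$, and let $x$ satisfy $C\sqcap\neg D$. The default is not in $E_\infty$. So $j=\rf(C)$ is finite, $j\geq i$, and the default belongs to $E_0,\dots,E_j$. Hence $\kappa(x)>j\geq\max(\kappa(C),i)$, and $x$ is not a typical instance of $C$ in $M_i$.

In particular, $M_0$ satisfies $\DB$. If an instance $x$ of a query concept $C$ has $\kappa(x)=i$, then $x$ belongs to $\tip(\top)$ in $M_i$, so $\rf(C)\leq i$. \qed
\end{proof}

We say that $K$ \emph{has canonical models} if any finitely many query concepts, each satisfiable with respect to $K$, have instances in a common model of $K$. Nominals must be kept out of queries here, because $\{a\}\sqcap A$ and $\{a\}\sqcap\neg A$ never have instances in a common model.

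\begin{theorem}[The range of rational closure]\label{th:rc}
Let $K$ be a $\shoiq$ knowledge base that has a model with at least two elements. The following conditions are equivalent:
\begin{enumerate}
\item $K$ is erasable;
\item $K$ has canonical models;
\item whenever $K\cup\DB$ is satisfiable, it has a ranked model that satisfies exactly the defaults of its rational closure;
\item whenever $K\cup\DB$ is satisfiable and $\DB$ is a single default, some ranked model of $K$ satisfies all defaults of the rational closure.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $K$ be erasable. By Proposition~\ref{prop:local}, any disjoint union of models of $K$ is a model of $K$, and query concepts keep their instances in it. This gives 2. For 3, choose for each query concept $C$ of finite rank a model of $K^*$ with an instance of $C\sqcap\hat E_{\rf(C)}$. There is at least one such $C$, since $\rf(\top)=0$. Apply Proposition~\ref{prop:rank}(2) to the disjoint union, with all query concepts in $\mathcal{S}$. Clearly 3 implies 4.

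Now let $K$ not be erasable. It has a model $I$ with at least two elements and an instance of $\Viol$. Indeed, if the model given in the statement has no such instance, it satisfies $K_\bot$ and can be added to a model that has one. Take new names $A_0,\dots,A_k$, let $\Box$ refer to the roles of $K$ and their inverses, and put
\[
C_i=\Viol\sqcap\Box^d\Big(A_i\sqcap\bigand_{j\neq i}\neg A_j\Big)\qquad(0\leq i\leq k).
\]
The concept $C_i$ has an instance in the expansion $I_i$ of $I$ in which $A_i$ holds everywhere and the other $A_j$ are empty. By Proposition~\ref{prop:local}(1), instances of all the $C_i$ in one model would require $k+1$ distinct named elements. So 2 fails.

Take further new names $B_0,\dots,B_k$ and $r$, and let $\DB$ consist of
\[
\tip(\top)\ \sub\ \bigand_{i}\big(\exists r.B_i\sqcap(\neg B_i\sqcup\exists r.C_i)\big).
\]
Expand $I_i$ as follows. The role $r$ is total. One element has rank $0$ and belongs to $B_i$ and to no other $B_j$. All other elements have rank $1$ and belong to every $B_j$. This is a ranked model of $K\cup\DB$, so $\rf(\top)=\rf(B_i)=0$. On the other hand, $\neg\exists r.B_i$ and $B_i\sqcap\neg\exists r.C_i$ are exceptional for $\DB$. The rational closure therefore contains $\tip(\top)\sub\exists r.B_i$ and $\tip(B_i)\sub\exists r.C_i$ for every $i$. In a ranked model of these defaults, all the $C_i$ have instances. So 4 fails. \qed
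\end{proof}

In particular, rational closure can fail for $K_3$, which uses neither inverse roles nor counting. Together with Theorem~\ref{th:shoiq}, the result also links the two questions of the introduction: a $\shoiq$ knowledge base that has the FMP and an infinite model always has canonical models. It remains to determine when the models describing the closure can be finite.

\begin{theorem}[Finite models of rational closure]\label{th:finrc}
Let $K$ be erasable and let $K\cup\DB$ be satisfiable. Then $K^*$ has the FMP iff, for every finite set $\mathcal{Q}$ of defaults, some finite ranked model of $K\cup\DB$ satisfies exactly those members of $\mathcal{Q}$ that belong to the rational closure. If $K$ is a $\shiq$ TBox, this can be decided in \textsc{ExpTime}.
\end{theorem}
\begin{proof}
\emph{(Only if part)} Let $\mathcal{S}$ consist of $\top$, the antecedents of $\DB$, and the concepts $C$ and $C\sqcap\neg D$ for $\tip(C)\sub D$ in $\mathcal{Q}$. For each $C\in\mathcal{S}$ of finite rank, choose a finite model of $K^*$ with an instance of $C\sqcap\hat E_{\rf(C)}$. Apply Proposition~\ref{prop:rank}(2) to their disjoint union.

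\emph{(If part)} Let $C$ have an instance in a model of $K^*$. Add this model to the disjoint union used for condition 3 of Theorem~\ref{th:rc}. By Proposition~\ref{prop:rank}(2), $\rf(C)$ is finite, so $\tip(C)\sub\bot$ is not in the rational closure. A finite ranked model of $K\cup\DB$ that falsifies this default is a finite model of $K^*$ with an instance of $C$.

For a $\shiq$ TBox, the sets $E_i$ are computable in exponential time \cite{GGOP14}. Since $K^*$ has linear size, Theorem~\ref{th:exp} applies. \qed
\end{proof}

\section{Related Works}

Finite satisfiability with inverse roles and counting was studied by Calvanese \cite{Calvanese96}, by Lutz, Sattler and Tendera \cite{LST05}, and by Pratt-Hartmann \cite{PH05,PH07}. The description of finite models by linear equations on local configurations comes from this work, and our stars are a variant of its mosaics and star types. Exponential-size encodings of sums of such configurations appear in \cite{PH05,PH07,BLT25}. Gogacz et al.\ study finite query entailment with transitive roles \cite{GIM18} and partially finite models \cite{GMPRS26}. In these reasoning problems the query is part of the input. To our knowledge, the problem with a quantifier over all query concepts had not been decided for $\alciq$, $\shiq$ or $\shoiq$. For finitely axiomatized modal logics, whose axioms are closed under substitution, the finite model property is undecidable \cite{CZ97}.

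Reducing finite to unrestricted reasoning by completing a set of constraints goes back to Cosmadakis, Kanellakis and Vardi \cite{CKV90}. Their reversal of cycles was adapted to DL-Lite by Rosati \cite{Rosati08}, and to Horn DLs by Ib\'a\~nez-Garc\'ia, Lutz and Schneider \cite{ILS14}. Theorem~\ref{th:closure} needs no Horn restriction and determines the limit imposed by transitive roles. It concerns satisfiability, and hence subsumption and instance checking, whereas \cite{Rosati08,ILS14} also treat conjunctive queries. Realizing a finite part of a tree in a finite graph by means of positive balanced weights is close to Bowen's construction of periodic points over free groups \cite{Bowen03}. Proposition~\ref{prop:finite} must in addition preserve the infinite part of the tree that is seen through transitive roles.

Rational closure for $\shiq$, its canonical models, and a $\shoiq$ knowledge base without canonical models are due to \cite{GGOP14}. Giordano and Theseider Dupr\'e \cite{GD18} observe that the closure can be inconsistent in $\mathcal{SROEL}(\sqcap,\times)$. Bonatti \cite{Bonatti19} shows that it does not extend to logics lacking the disjoint model union property, and proposes a stable rational closure for them. That disjoint unions suffice is thus known. Theorem~\ref{th:rc} adds a necessary and sufficient test for an individual knowledge base. The substitution of $\bot$ resembles the locality tests of \cite{CHKS08}. Erasability differs from the syntactic nominal safety used in \cite{CSM18}, where the language is much weaker.

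\section{Conclusions}

We have given an algorithm that decides, for a $\shoiq$ knowledge base, whether finite and arbitrary models yield the same nominal-free concept inclusions, new names included. For $\shiq$, the answer depends only on the balance of stars and the absence of infinite chains, and it can be found in exponential time. The additional test needed for nominals also identifies the knowledge bases that support rational closure for all nominal-free defaults consistent with them.

Two natural cases are not covered. Our proofs of necessity use new names, so they do not decide the finite model property for queries confined to a given signature. We have also not treated the role chains of $\mathcal{SROIQ}$. With them, a role can connect the two ends of an arbitrarily long path of simple arcs without reaching its interior, and the argument of Proposition~\ref{prop:nec2} no longer applies.

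\begin{thebibliography}{99}

\bibitem{BBLW16} Baader, F., Bienvenu, M., Lutz, C., Wolter, F.: Query and predicate emptiness in ontology-based data access. J. Artif. Intell. Res. 56 (2016)

\bibitem{BLT25} Benedikt, M., Lu, C.-H., Tan, T.: Analysis of logics with arithmetic. arXiv:2508.03574 (2025)

\bibitem{BS95} Blackburn, P., Seligman, J.: Hybrid languages. J. Logic Lang. Inform. 4 (1995)

\bibitem{Bonatti19} Bonatti, P.A.: Rational closure for all description logics. Artif. Intell. 274 (2019)

\bibitem{Bowen03} Bowen, L.: Periodicity and circle packings of the hyperbolic plane. Geom. Dedicata 102 (2003)

\bibitem{Britz19} Britz, K., Casini, G., Meyer, T., Moodley, K., Sattler, U., Varzinczak, I.: Theoretical foundations of defeasible description logics. arXiv:1904.07559 (2019)

\bibitem{Calvanese96} Calvanese, D.: Finite model reasoning in description logics. In: Proc. KR (1996)

\bibitem{CS10} Casini, G., Straccia, U.: Rational closure for defeasible description logics. In: Proc. JELIA (2010)

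\bibitem{CSM18} Casini, G., Straccia, U., Meyer, T.: A polynomial time subsumption algorithm for nominal safe $\mathcal{ELO}_\bot$ under rational closure. arXiv:1802.08201 (2018)

\bibitem{CZ97} Chagrov, A., Zakharyaschev, M.: Modal Logic. Oxford University Press (1997)

\bibitem{CKV90} Cosmadakis, S.S., Kanellakis, P.C., Vardi, M.Y.: Polynomial-time implication problems for unary inclusion dependencies. J. ACM 37 (1990)

\bibitem{CHKS08} Cuenca Grau, B., Horrocks, I., Kazakov, Y., Sattler, U.: Modular reuse of ontologies: theory and practice. J. Artif. Intell. Res. 31 (2008)

\bibitem{vEB97} van Emde Boas, P.: The convenience of tilings. In: Complexity, Logic, and Recursion Theory. Marcel Dekker (1997)

\bibitem{GGOP14} Giordano, L., Gliozzi, V., Olivetti, N., Pozzato, G.L.: Rational closure in $\shiq$. arXiv:1406.2023 (2014)

\bibitem{GD18} Giordano, L., Theseider Dupr\'e, D.: Defeasible reasoning in $\mathcal{SROEL}$: from rational entailment to rational closure. arXiv:1803.08885 (2018)

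\bibitem{GIM18} Gogacz, T., Ib\'a\~nez-Garc\'ia, Y., Murlak, F.: Finite query answering in expressive description logics with transitive roles. In: Proc. KR (2018)

\bibitem{GMPRS26} Gogacz, T., Murlak, F., Przyby{\l}ko, M., Rogova, A., Skrzypczak, M.: Partially finite model reasoning in description logics. arXiv:2604.25549 (2026)

\bibitem{Gross74} Gross, J.L.: Voltage graphs. Discrete Math. 9 (1974)

\bibitem{HST00} Horrocks, I., Sattler, U., Tobies, S.: Practical reasoning for very expressive description logics. Logic J. IGPL 8 (2000)

\bibitem{ILS14} Ib\'a\~nez-Garc\'ia, Y., Lutz, C., Schneider, T.: Finite model reasoning in Horn description logics. In: Proc. KR (2014)

\bibitem{LM92} Lehmann, D., Magidor, M.: What does a conditional knowledge base entail? Artif. Intell. 55 (1992)

\bibitem{LST05} Lutz, C., Sattler, U., Tendera, L.: The complexity of finite model reasoning in description logics. Inform. and Comput. 199 (2005)

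\bibitem{LW17} Lutz, C., Wolter, F.: The data complexity of description logic ontologies. Log. Methods Comput. Sci. 13(4) (2017)

\bibitem{PH05} Pratt-Hartmann, I.: Complexity of the two-variable fragment with counting quantifiers. J. Logic Lang. Inform. 14 (2005)

\bibitem{PH07} Pratt-Hartmann, I.: Complexity of the guarded two-variable fragment with counting quantifiers. J. Logic Comput. 17 (2007)

\bibitem{Rosati08} Rosati, R.: Finite model reasoning in DL-Lite. In: Proc. ESWC (2008)

\bibitem{Tobies00} Tobies, S.: The complexity of reasoning with cardinality restrictions and nominals in expressive description logics. J. Artif. Intell. Res. 12 (2000)

\bibitem{Tobies01} Tobies, S.: Complexity results and practical algorithms for logics in knowledge representation. Ph.D. thesis, RWTH Aachen (2001). arXiv:cs/0106031

\end{thebibliography}

\appendix

\section{APPENDIX: Lower bounds for $\shoiq$}\label{app:hard}

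We complete the proof of Theorem~\ref{th:dexp}. Let $\TB_1$ and $\TB_2$ be $\alcoiq$ TBoxes with disjoint signatures. Deciding whether $\TB_1$ is finitely satisfiable and $\TB_2$ is unsatisfiable is \textsc{DExp}-hard. Take new names $o_i$, $u_i$ and $X$, and put
\[
D_i=\exists u_i.\{o_i\},\qquad
N_i=\exists u_i^-.\top\ \sqcap\bigand_{a\ \mathrm{in}\ \TB_i}\exists u_i^-.\{a\}.
\]
Let $K$ consist of the following inclusions, for $i=1,2$:
\begin{itemize}
\item $D_i\sqcap C\sub C'$, for each $C\sub C'$ in $\TB_i$;
\item $D_i\sub\forall S.D_i$, for each role $S$ of $\TB_i$ and its inverse;
\item $\{o_1\}\sub N_1$ and $X\sub\{o_2\}\sqcap N_2$.
\end{itemize}
If $o_i$ satisfies $N_i$ in a model of $K$, the instances of $D_i$ form a model of $\TB_i$. Conversely, a model of $\TB_1$ expands to a model of $K$: link all elements to $o_1$ by $u_1$, and leave $X$ and $u_2$ empty. If $\TB_2$ is satisfiable too, we can add a disjoint model of $\TB_2$, link its elements to $o_2$ by $u_2$, put $o_2$ into $X$, and add infinitely many isolated elements.

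The TBox $K_\bot$ is equivalent to $\{X\sub\bot\}$. This has the FMP by Theorem~\ref{th:main}, since it has no arc types. So condition (c) of Theorem~\ref{th:shoiq} holds. Condition (a) holds iff $\TB_1$ is finitely satisfiable. Given (a), condition (b) holds iff $\TB_2$ is unsatisfiable. This proves \textsc{DExp}-hardness. For $\TB_1=\emptyset$, the knowledge base $K$ is erasable iff $\TB_2$ is unsatisfiable, which gives the remaining lower bound. \qed

\section{APPENDIX: Undecidability of finite controllability}\label{app:fc}

We prove Theorem~\ref{th:fc}. The recognition of grids in an ABox, and the use of complex concepts that an ABox cannot assert, are adapted from \cite{BBLW16,LW17}.

Take a finite set of tiles with horizontal and vertical compatibility relations and with designated start, top and right tiles. It is undecidable whether some finite rectangle has a compatible tiling with a start tile in the lower left corner, top tiles in the top row, and right tiles in the right column. This is the usual encoding of halting computations \cite{vEB97}.

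We use a concept name for each tile, and write $D$ for their disjunction. We also use concept names $\mathit{Top},\mathit{Right},M$ and role names $r,u,f,g,h_B$. Each symbol $B\in\{Y,W,Z_1,Z_2,Z_3\}$ abbreviates the concept $\exists h_B.\forall g.M$. The TBox $\TB$ has four groups of inclusions.
\begin{enumerate}
\item The roles $r,r^-,u,u^-$ are functional. Tiles are disjoint. Incompatible tiles are not joined by $r$ (horizontally) or by $u$ (vertically). Instances of $\mathit{Top}$ have no $u$-successor and carry no tile other than a top tile. Instances of $\mathit{Right}$ have no $r$-successor and carry no tile other than a right tile.
\item $D\sub Z_1\sqcup Z_2\sqcup Z_3$ and, for $i=1,2,3$,
\begin{align*}
D\sqcap\mathit{Top}\sqcap\mathit{Right}&\sub Y,\\
D\sqcap\mathit{Top}\sqcap\exists r.(\mathit{Top}\sqcap Y)&\sub Y,\\
D\sqcap\mathit{Right}\sqcap\exists u.(\mathit{Right}\sqcap Y)&\sub Y,\\
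D\sqcap\exists r.(Y\sqcap\exists u.Z_i)\sqcap\exists u.(Y\sqcap\exists r.Z_i)&\sub Y.
\end{align*}
\item $Y\sqcap\theta\sub W$ for each start tile $\theta$, and $W\sub(\geq2\,f.W)\sqcap(\leq1\,f^-.W)$.
\item $D\sub\exists h_B.\top$ and $\exists h_B^-.\top\sub\exists g.M$, for each of the five symbols $B$.
\end{enumerate}
A \emph{positive $B$-gadget} at $x$ is a new $h_B$-successor of $x$ with one new $g$-successor, which belongs to $M$. A \emph{negative} gadget has in addition a new $g$-successor outside $M$. We show that $\TB$ is finitely controllable iff there is no tiling.

Suppose that there is a tiling, and let $\AB$ describe it, including the assertions for $\mathit{Top}$ and $\mathit{Right}$. In every model of $\TB\cup\AB$, all cells satisfy $Y$, by induction from the upper right corner. Hence $W$ is nonempty, and therefore infinite. A model does exist. Put all cells into $Y$ and $Z_1$, attach an infinite binary $f$-tree of instances of $W$ to each cell with a start tile, and realize these extensions by gadgets. So, for a new concept name $A$, the query $\exists x\,A(x)$ is entailed over finite models but not over arbitrary ones.

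Suppose now that there is no tiling. Let $\AB$ use only concept names and role names, and let $I$ be a model of $\TB\cup\AB$. It suffices to find a finite model $J$ with a homomorphism to $I$, since then every conjunctive query false in $I$ is false in $J$. Start with the elements of $I$ named in $\AB$ or in the query, adding one arbitrary element if there are none. Keep only the facts asserted in $\AB$. Group 1 is preserved when facts are deleted, so it holds.

Regard $r$ and $u$ as partial injections. Connect $u(r(x))$ with $r(u(x))$ whenever both exist and differ. The resulting undirected graph has degree at most two, so it has a proper colouring with three colours. We choose the following intended extensions. The set $Z_i$ consists of the instances of $D$ of colour $i$, the set $Y$ is the least one closed under group 2, and $W$ is empty.

We claim that each $x\in Y$ is the lower left corner of a \emph{rectangle}, by which we mean a map from a finite grid into $D$ that preserves $r$ and $u$, sends the top row into $\mathit{Top}$, and sends the right column into $\mathit{Right}$. By group 1, a rectangle is determined by its corner. We use induction on the derivation of $x\in Y$. The first three inclusions produce a single cell, a row and a column. In the fourth, the colouring ensures that $u(r(x))$ and $r(u(x))$ are the same element $z$. The rectangle at $r(x)$ has at least two rows, and the one at $u(x)$ has at least two columns. Removing the first row of the former, or the first column of the latter, leaves the rectangle at $z$. Together with $x$, they thus form a rectangle.

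As there is no tiling, no element of $Y$ carries a start tile. The intended extensions therefore satisfy groups 2 and 3. To realize them, first give every element that already has an $h_B$-predecessor, for some $B$, two new $g$-successors, one in $M$ and one outside it. This prevents the facts of $\AB$ from making any $B$ true. Then, for each $x\in D$ and each $B$, attach a positive $B$-gadget if $x$ is meant to satisfy $B$, and a negative one otherwise.

The result $J$ is a finite model of $\TB\cup\AB$. Since $I$ satisfies group 4, the inclusion of the initial elements into $I$ extends to a homomorphism from $J$. Each new $h_B$-successor is sent to an $h_B$-successor in $I$, and each new $g$-successor is sent to a $g$-successor that belongs to $M$. \qed

\end{document}
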